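# Query Answering with Distinguished Relations: A Dichotomy for Strong Amalgamation Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amarilli, Benedikt, Bourhis and Vanden Boom showed that query answering under base-guarded negation constraints is in 2EXPTIME with transitive closure or transitive relations. With linear orders it is undecidable, unless order atoms are covered by ordinary atoms. We classify all semantic restrictions that are given by a universal first-order sentence with strong amalgamation, for every choice of the relations that may occur uncovered. Query answering is decidable exactly when these relations cannot positively define both equality and inequality, in a sense that we make precise. The decidable restrictions can be combined with each other, on disjoint signatures, and with transitive closure. The problem is then coNP-complete in data complexity, and 2EXPTIME-complete if the distinguished relations have arity at most two. We also show that base frontier-guarded rules with transitive relations have PTIME data complexity, improving the earlier coNP bound.

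## 1 Introduction

In *query answering* (QA) we are given facts, constraints and a query, and must decide whether the query holds in every model of the facts and constraints, finite or infinite. Guardedness is the usual way to make this decidable, as in frontier-guarded rules [4] and the guarded negation fragment GNF [6]. These languages cannot say that a relation is transitive, an equivalence, or a linear order. Such properties have to be imposed from outside, on a set of *distinguished relations*.

Amarilli et al. [1] study this for BaseGNF, where distinguished relations never serve as guards. Their main theorem puts QA in 2EXPTIME when the distinguished relations are transitive closures, and hence also when they are merely transitive. For strict linear orders they prove undecidability. They recover 2EXPTIME, by a separate argument, when every negatively occurring order atom is *covered* by an ordinary atom.

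We first review later work on *recursion*. Benedikt et al. [7] prove decidability for a fixpoint logic containing transitive closure, and Figueira et al. [11] obtain 2EXPTIME for GNF with nested transitive closure operators. Danielski and Kieroński [9] treat transitive relations, partial orders and equivalences for unary negation over finite models. Baget et al. [3] give PTIME data complexity for path queries under guarded rules. These results do not say which other restrictions could replace transitivity.

General restrictions have been studied as *concrete domains* in description logics. There amalgamation is known to give decidability [16, 2, 10], but the comparisons are local, like covered atoms. Hernich et al. [14] allow comparisons in queries and study their data complexity for DL-Lite. Closest to our criterion is the work of Czerwiński et al. [8] on finite data trees. They show that queries may use data equalities and data inequalities as long as no conjunctive query mixes the two.

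The main contribution of this paper is an exact classification. We allow any universal sentence with strong amalgamation as the restriction, and any subset of its relations to occur uncovered. We show that there is a single cause of undecidability, which we call an *equality test*. If there is none, QA for BaseGNF with transitive closure is decidable, and is in 2EXPTIME for distinguished relations of arity at most two. If there is one, QA is undecidable for fixed constraints and a fixed query.

This contains the three 2EXPTIME bounds of [1] and lets their restrictions be used together. It also covers restrictions that are not Horn, where no closure operation is available. The logics of [7, 11] allow more recursion than ours, and we do not subsume them.

| Restriction (binary, with strong amalgamation) | May occur uncovered | QA |
|---|---|---|
| any, e.g. linear order | nothing | 2EXPTIME-c |
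| Horn, e.g. transitivity, partial order, equivalence | everything | 2EXPTIME-c |
| equivalence | only $\not\approx$ | 2EXPTIME-c |
| equivalence with at most $d$ classes | $\approx$ and $\not\approx$ | 2EXPTIME-c |
| equivalence | $\approx$ and $\not\approx$ | undecidable |
| linear order | $<$ | undecidable [1] |
| linear order or total preorder | only $\le$ | undecidable |

*Table 1: Some instances of Theorem 1.*

Our upper bounds are shown by gluing small structures together. Each gluing must decide the distinguished facts between distant elements, and any choice may create a query match. We show that without an equality test, a minimal choice can be checked on a bounded part of the structure being added.

Finally, we settle the one entry of the complexity table of [1] that has no matching lower bound: base frontier-guarded rules with transitive relations are PTIME-complete in data complexity.

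## 2 Preliminaries

Signatures are finite and relational, with positive arities. Models have non-empty domains, and substructures are induced. The *type* $\mathrm{tp}(\vec a)$ of a tuple is the set of distinguished atoms and equalities that it satisfies. CQ and UCQ stand for conjunctive query and union of conjunctive queries.

**Restrictions.** A *restriction* is a pair $(\Theta,V)$, where $\Theta$ is a satisfiable universal first-order sentence over a signature $\tau$, and $V\subseteq\tau$. It has *strong amalgamation* if any two finite models of $\Theta$ that agree on their (possibly empty) intersection are substructures of a model of $\Theta$ on their union. Transitive relations, equivalences, and partial and linear orders are standard examples.

In this case Fraïssé's theorem [15, §7.1] gives a countable model $\mathbb D$ of $\Theta$ with two properties. Every countable model of $\Theta$ embeds in $\mathbb D$. Any two tuples of the same type in $\mathbb D$ are related by an automorphism (*homogeneity*).

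Fix a finite set $\mathcal S$ of restrictions. We use signatures $\sigma=\sigma_B\sqcup\sigma_D\sqcup\sigma_+$, where:

- $\sigma_B$ consists of *base* relations of any arity;
- $\sigma_D$, the *distinguished* relations, consists of any number of disjoint renamed copies of signatures from $\mathcal S$;
- $\sigma_+$ contains symbols $R^+$ for binary $R\in\sigma_B$.

Let $\Theta_\sigma$ be the conjunction of the corresponding copies of the sentences. If every member of $\mathcal S$ has strong amalgamation then so does $\Theta_\sigma$, by amalgamating each copy separately. Equality and the copies of the relations in the sets $V$ are called *visible*.

**Guarded logics and dependencies.** A *base guard* is a base atom or an equality. BaseGNF is built from atoms by $\wedge$, $\vee$, $\exists$ and negations $\alpha\wedge\neg\psi$, where $\alpha$ is a base guard containing the free variables of $\psi$. The negation of a sentence $\psi$ is written $\exists x(x=x\wedge\neg\psi)$.

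A formula is *covered* if every non-visible distinguished atom $A$ under an odd number of negations occurs as $\alpha\wedge A$, for a base guard $\alpha$ containing its variables. A UCQ is covered if each such atom has a base guard in its own disjunct. Taking $V=\tau$ gives all of BaseGNF. Taking $V=\emptyset$ and $\sigma_+=\emptyset$ gives the fragment BaseCovGNF of [1].

A *BaseFGTGD* is a tuple-generating dependency whose body has a base guard for the variables shared with the head.

**Problems considered.** An input of $\mathsf{QA}_{\mathcal S}$ consists of such a signature $\sigma$, a finite set of facts $\mathcal F_0$, a covered BaseGNF sentence $\Sigma$, and a covered Boolean UCQ $Q$. We ask whether $Q$ holds in every structure that contains $\mathcal F_0$, satisfies $\Sigma\wedge\Theta_\sigma$, and interprets each $R^+$ as the transitive closure of $R$. The convention of [1] that every element occurs in a fact can be added to $\Sigma$. For *data complexity*, only $\mathcal F_0$ varies.

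**Definition.** An *equality test* for $(\Theta,V)$ consists of a quantifier-free $\tau$-formula $\pi(\vec z,\vec x)$ and positive quantifier-free formulas $\mathrm{Eq}(\vec z,\vec x,\vec y)$ and $\mathrm{Neq}(\vec z,\vec x,\vec y)$ over $V\cup\{=\}$, such that:

1. $\Theta$ entails $\pi(\vec z,\vec x)\wedge\pi(\vec z,\vec y)\to\mathrm{Eq}\vee\mathrm{Neq}$;
2. some model of $\Theta$ has tuples $\vec c,\vec a_0,\vec a_1,\dots$ with $\pi(\vec c,\vec a_i)$ and $\neg\mathrm{Neq}(\vec c,\vec a_i,\vec a_i)$ for all $i$, and $\neg\mathrm{Eq}(\vec c,\vec a_i,\vec a_j)$ for all $i\ne j$.

On this sequence, Eq holds exactly when $i=j$, and Neq exactly when $i\neq j$. Our main result is the following.

**Theorem 1.** *Let $\mathcal S$ be a finite set of restrictions with strong amalgamation.*

*(a) If no member of $\mathcal S$ has an equality test, then $\mathsf{QA}_{\mathcal S}$ is decidable, and coNP-complete in data complexity. If moreover all relations of $\mathcal S$ have arity at most two, it is 2EXPTIME-complete.*

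*(b) Otherwise $\mathsf{QA}_{\mathcal S}$ is undecidable, even for fixed $\Sigma$ and $Q$.*

The main theorem of [1] is the case $\mathcal S=\emptyset$.

**Examples.** The undecidable rows of Table 1 have tests with no $\vec z$ and with $\pi$ true.

- For an equivalence, take $x\approx y$ and $x\not\approx y$.
- For $<$, take $x=y$ and $x<y\vee y<x$.
- For $\le$, take $x_1\le y_2\wedge y_1\le x_2$ and $y_2\le x_1\vee x_2\le y_1$, with $\vec a_i=(2i,2i+1)$.

For the other rows, suppose that a test exists. By Ramsey's theorem we may assume that $\mathrm{tp}(\vec c,\vec a_i,\vec a_j)$ is the same for all $i<j$. To contradict condition 1, it suffices to give values to $\vec z,\vec x,\vec y$ in some model of $\Theta$ so that $\vec z\vec x$ and $\vec z\vec y$ have the type of $\vec c\vec a_0$, and every true visible atom also holds of both $(\vec c,\vec a_0,\vec a_0)$ and $(\vec c,\vec a_0,\vec a_1)$.

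- If $\Theta$ is Horn, pair these two triples in the direct square of the model. This is McKinsey's argument [17].
- If $V=\emptyset$, take $(\vec c,\vec a_0,\vec a')$, where $\vec a'$ is a copy of $\vec a_0$ over $\vec c$ that shares only elements of $\vec c$ with it.
- For $\not\approx$, do the same, putting each new element in the class of its original. If $a_{0,u}\approx a_{1,v}$, then $a_{1,v}\approx a_{0,u}\approx a_{2,v}\approx a_{1,u}$, and hence $a_{0,u}\approx a_{0,v}\approx a'_v$. So all true $\not\approx$-atoms are preserved.
- With at most $d$ classes, we may also assume that $\vec a_0$ and $\vec a_1$ are entrywise equivalent. The last construction then preserves $\approx$ as well.

## 3 Decidability results

We now prove Theorem 1(a). Transitivity is Horn, so we may assume that $\mathcal S$ contains a visible transitive relation and that $\sigma_D$ contains a copy of it. Proofs omitted here are in the appendix.

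We first simplify the constraints. A *system* over $\sigma_B\cup\sigma_D$ consists of:

- a sentence $\exists\vec y\,\gamma_0$, with $\gamma_0$ quantifier-free and $\vec y$ non-empty;
- *rules* $\forall\vec x\,(\alpha(\vec x)\to\exists\vec y\,\gamma(\vec x,\vec y))$, with $\alpha$ a base guard for $\vec x$ and $\gamma$ quantifier-free;
- *denials*, which are Boolean CQs of base and visible atoms that must be false;
- *path constraints* $W\subseteq R^+$, for binary base relations $W$ and $R$.

A *solution* is a model of $\Theta_\sigma$ that meets all these requirements.

**Proposition 2.** *From $\sigma$, $\Sigma$ and $Q$ we can compute in exponential time a system over an extended signature, such that $Q$ is not entailed iff some solution contains $\mathcal F_0'$. Here $\mathcal F_0'$ is $\mathcal F_0$ with the symbols of $\sigma_+$ renamed. For some polynomially bounded $n\ge3$, there are at most $n2^n$ denials, each of size at most $n$, and the signature and the rest of the system have size at most $n$.*

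Fix this system, and let $\sigma$ now denote its signature. Let $\mathbb D$ be the homogeneous model of $\Theta_\sigma$. A structure is *legal* if it satisfies $\Theta_\sigma$ and makes every denial false. Legality passes to substructures and to unions of chains. A structure is *in* $\mathbb D$ if its distinguished part is a substructure of $\mathbb D$; its base facts are arbitrary.

**Persistent atoms.** Let $\ell\ge2$. A visible atom $A(\vec z,\vec x,\vec y)$ is *$\ell$-persistent* at $(\vec c;\vec a,\vec b)$ if no model of $\Theta_\sigma$ has tuples $\vec c\,'$ and $(\vec a_i,\vec b_i)_{1\le i\le\ell}$ with

$$\mathrm{tp}(\vec c\,',\vec a_i,\vec b_i)=\mathrm{tp}(\vec c,\vec a,\vec b)\ \text{ for all } i,\qquad \neg A(\vec c\,',\vec a_i,\vec b_j)\ \text{ for all } i<j. \tag{$*$}$$

A persistent atom is true, as the constant sequence shows. Persistence is also *local*: it depends only on the type of $\vec c$ together with the entries of $\vec a,\vec b$ that $A$ uses. Indeed, a sequence $(*)$ for those entries can be embedded in $\mathbb D$, and each of its pairs extended by homogeneity.

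For example, a transitive atom $T(a,b)$ is persistent if it factors through an element of $\vec c$. Every true atom $a\not\approx b$ is 3-persistent. An order atom $a<b$ inside an open interval determined by $\vec c$ is never persistent.

The next lemma is the only place where we use the absence of equality tests.

**Lemma 3.** *There is an $\ell$ computable from $n$, and independent of $n$ if $\mathcal S$ has arity at most two, with the following property. For all tuples $\vec c,\vec a,\vec b$ in $\mathbb D$ with $|\vec c|\le n$, there is $\vec a^*$ in $\mathbb D$ such that:*

1. *$\mathrm{tp}(\vec c,\vec a^*)=\mathrm{tp}(\vec c,\vec a)$, and $\vec a^*$ and $\vec b$ share only elements of $\vec c$;*
2. *every visible atom true of $(\vec c,\vec a^*,\vec b)$ is true of $(\vec c,\vec a,\vec b)$;*
3. *every visible atom true of $(\vec c,\vec a^*,\vec b)$ is $\ell$-persistent there.*

It is essential that $\ell$ does not depend on the lengths of $\vec a$ and $\vec b$. From now on, "persistent" refers to this $\ell$.

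**Kernels.** Let $\vec c$ enumerate a set $C$ of at most $n$ elements. A *split* of a denial $q$ replaces some of its variables by variables from $\vec z$, which stands for $\vec c$. It divides the others into $\vec x$ and $\vec y$, so that no base atom meets both. We write the result as

$$q_{\rm in}(\vec z,\vec x)\wedge q_\times(\vec z,\vec x,\vec y)\wedge q_{\rm out}(\vec z,\vec y).$$

Here $q_{\rm in}$ collects the atoms that avoid $\vec y$, and $q_\times$ those that meet both $\vec x$ and $\vec y$. All atoms of $q_\times$ are visible.

Let $P$ be a structure in $\mathbb D$ and let $C\subseteq S\subseteq P$. We call $S$ a *kernel of $P$ over $C$* if the following holds for every split, every $\vec a$ in $P$ and every $\vec b$ in $\mathbb D$:

> If $P\models q_{\rm in}(\vec c,\vec a)$ and all atoms of $q_\times$ are persistent at $(\vec c;\vec a,\vec b)$, then some $\vec a'$ in $S$ satisfies $q_{\rm in}(\vec c,\vec a')$ and $q_\times(\vec c,\vec a',\vec b)$.

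A kernel of $P$ is also a kernel of every substructure of $P$ containing it. For finite $P$, homogeneity shows that the notion does not depend on how $P$ is embedded in $\mathbb D$. The idea resembles representative families [19] and the chain conditions of Pillay and Srour [20], except that the premise here is stronger than the conclusion.

**Lemma 4.** *Every structure in $\mathbb D$ has a kernel of size at most $N$ over each of its subsets of size at most $n$. The bound $N$ is computable from $n$, and is $2^{\mathrm{poly}(n)}$ if $\mathcal S$ has arity at most two.*

The key step is that a legal structure containing a kernel of $P$ can absorb a fresh copy of all of $P$.

**Lemma 5.** *Let $G$ and $P$ be finite legal structures with a common substructure $S$, which is a kernel of $P$ over $C$. Then there are a legal extension $G'$ of $G$ and an embedding $f:P\to G'$ fixing $C$, such that $G\cap f(P)=C$, the domain of $G'$ is $G\cup f(P)$, and every base fact of $G'$ lies in $G$ or in $f(P)$.*

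*Proof.* Embed the distinguished parts of $G$ and $P$ in $\mathbb D$ so that the embeddings agree on $S$. Let $\vec c,\vec a,\vec b$ enumerate $C$, $P\setminus C$ and $G\setminus C$. Take $\vec a^*$ from Lemma 3, and let $f$ send $\vec c\vec a$ to $\vec c\vec a^*$. Give $G\cup f(P)$ the distinguished facts of $\mathbb D$, the base facts of $G$, and the images of the base facts of $P$. The two parts meet exactly in $C$ and agree there, so only the denials need checking.

Suppose that a denial has a match in $G'$. Split it according to whether a variable is sent to $C$, to $f(P)\setminus C$, or to $G\setminus C$. Let $f(\vec a_0)$ and $\vec b_0$ be the values of $\vec x$ and $\vec y$. By Lemma 3(3) and locality, all atoms of $q_\times$ are persistent at $(\vec c;f(\vec a_0),\vec b_0)$.

Since $f(S)$ is a kernel of $f(P)$, some $\vec a_1$ in $S$ satisfies $q_{\rm in}(\vec c,\vec a_1)$ and $q_\times(\vec c,f(\vec a_1),\vec b_0)$. Lemma 3(2) then gives $q_\times(\vec c,\vec a_1,\vec b_0)$. But $S$ is a substructure of $G$, and $G\models q_{\rm out}(\vec c,\vec b_0)$. So the denial already has a match in $G$, a contradiction. ∎

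**Mosaics.** We now apply type elimination in the style of Pratt [21]. A *mosaic* $\mathfrak m$ consists of a finite legal structure $P$, a *bag* $B\subseteq P$, and a set $S_C\supseteq C$ of size at most $N$ for each $C\subseteq B$ of size at most $n$. We require the domain of $P$ to be $\bigcup_C S_C$. The mosaic is *small* if $|B|\le n$ and each $S_C$ is a kernel of $P$ over $C$.

Let $\vec a,\vec a'$ be tuples of length at most $n$ in the bags of $\mathfrak m,\mathfrak m'$, with sets of entries $C,C'$. Write $(\mathfrak m,\vec a)\sim(\mathfrak m',\vec a')$ if some isomorphism from $S_C$ to $S'_{C'}$ sends $\vec a$ to $\vec a'$.

A mosaic $\mathfrak m$ has two kinds of *demands*, which a set $\mathcal M$ of small mosaics may *serve*.

- For a rule and a tuple $\vec a$ in the bag with $\alpha(\vec a)$, there is a demand $(\mathfrak m,\vec a)$. It is served if $(\mathfrak m,\vec a)\sim(\mathfrak m',\vec a')$ for some $\mathfrak m'\in\mathcal M$ whose bag has a tuple $\vec b'$ with $\gamma(\vec a',\vec b')$.
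- For a path constraint $W\subseteq R^+$ and a fact $W(a,b)$ in the bag, the triple $(\mathfrak m,a,b)$ must be *$R$-served*. This is defined inductively. It holds if $(\mathfrak m,ab)\sim(\mathfrak m',a'b')$ for some $\mathfrak m'\in\mathcal M$ whose bag has an element $e$ with $R(a',e)$, where either $e=b'$ or $(\mathfrak m',e,b')$ is $R$-served.

We say that $\mathcal M$ *supports* $\mathfrak m$ if it serves all demands of $\mathfrak m$. This is monotone in $\mathcal M$. So there is a greatest set $\mathcal M^*$ of small mosaics, taken up to isomorphism, that supports all its members.

**Proposition 6.** *Some solution contains $\mathcal F_0'$ iff $\mathcal M^*$ supports a mosaic whose bag contains $\mathcal F_0'$, contains a witness for $\gamma_0$, and has at most $n$ elements outside $\mathcal F_0'$.*

We call a mosaic with such a bag a *root*. It need not be small.

**Combined complexity.** The algorithm lists the small mosaics, deletes unsupported ones until it reaches $\mathcal M^*$, and then tries all roots.

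Each step is effective. To check a kernel of a finite $P$, enumerate the models of $\Theta_\sigma$ that extend the distinguished part of $P$ by at most $n$ elements. To check persistence, enumerate the models with at most $n(\ell+1)$ elements. Being $R$-served is a reachability problem on triples. This proves decidability.

Now let $\mathcal S$ have arity at most two, and let $\mathcal F_0$ have $d$ elements. Every mosaic considered has at most $(d+n+1)^nN$ elements, which is exponential in the input size. As all arities are at most $n$, a mosaic is described by exponentially many bits. So there are doubly exponentially many mosaics, and each check, including the isomorphism tests, takes doubly exponential time. This gives the 2EXPTIME bound.

**Data complexity.** When $\sigma$, $\Sigma$ and $Q$ are fixed, so are $n$, $N$ and $\mathcal M^*$, whatever the arity. A root has polynomial size, and we can guess it and check its legality in polynomial time. It has polynomially many demands, and whether one is served depends only on a substructure of constant size. Hence non-entailment is in NP.

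For dependencies and transitive relations we can do better. The bound in [1] is coNP, with PTIME only for covered rules and queries.

**Theorem 7.** *Suppose that $\sigma_+=\emptyset$ and that the only restriction is transitivity. For any fixed set of BaseFGTGDs and any fixed UCQ, query answering is in PTIME.*

**Hardness.** All the matching lower bounds hold without distinguished relations. QA for GNF is 2EXPTIME-hard, and coNP-hard in data complexity [5, 6]. QA for frontier-guarded rules is PTIME-hard in data complexity [4]. This completes the proof of Theorem 1(a).

## 4 Undecidability results

Theorem 1(b) follows from a statement that needs neither amalgamation nor transitive closure.

**Theorem 8.** *If $(\Theta,V)$ has an equality test, then there are a covered $\Sigma$ and a covered UCQ $Q$, using one copy of $\tau$, for which query answering is undecidable.*

Inequalities in queries are a known source of undecidability [13]. Here Eq need not be an equivalence in the models of $\Sigma$, so the reduction may rely only on condition 1.

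*Proof.* We use two-counter machines with transitions $e=(s,o_1,o_2,s')$, where each operation $o_i$ is *inc*, *keep*, *zero* or *dec*. The operation *zero* requires counter $i$ to be $0$ and keeps it, and *dec* requires it to be positive. At most one transition is enabled in any configuration. By [18], we can fix a machine for which it is undecidable, given $w$, whether the run from $(s_0,w,0)$ is infinite.

Below, $x,y,u_i,v_i$ denote tuples as long as $\vec a_0$. Every formula and every new base relation also has the arguments $\vec z$, which we omit. The constraints are

$$\mathrm{Succ}(x,y)\to\pi(x)\wedge\exists y'\,\mathrm{Succ}(y,y'),$$

$$\mathrm{Conf}_s(u_1,u_2)\to\pi(u_1)\wedge\pi(u_2)\wedge\bigvee_{e=(s,o_1,o_2,s')}\exists v_1v_2\,\big(\mathrm{Step}_e(u_1,u_2,v_1,v_2)\wedge\mathrm{Conf}_{s'}(v_1,v_2)\big).$$

To write them in covered BaseGNF, put $\pi$ in negation normal form and replace each $\neg A$ by $\alpha\wedge\neg(\alpha\wedge A)$, where $\alpha$ is the body atom.

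The query is the existential closure of a disjunction, converted to a UCQ. One disjunct is $\mathrm{Succ}(x,y)\wedge\mathrm{Neq}(x,x)$. For each transition $e$ and counter $i$ there is a further disjunct $\mathrm{Step}_e(u_1,u_2,v_1,v_2)\wedge\mathrm{Succ}(x,y)\wedge\chi$, where:

| $o_i$ | $\chi$ |
|---|---|
| inc | $\mathrm{Eq}(u_i,x)\wedge\mathrm{Neq}(v_i,y)$ |
| keep | $\mathrm{Eq}(u_i,x)\wedge\mathrm{Neq}(v_i,x)$ |
| zero | $(\mathrm{Eq}(u_i,x)\wedge\mathrm{Neq}(v_i,x))\vee\mathrm{Eq}(u_i,y)$ |
| dec | $(\mathrm{Eq}(u_i,y)\wedge\mathrm{Neq}(v_i,x))\vee(\mathrm{Eq}(u_i,x)\wedge\mathrm{Zero}(x))$ |

By Ramsey's theorem, assume that $\mathrm{tp}(\vec c,\vec a_i,\vec a_j)$ is the same for all $i<j$. With $\vec z=\vec c$, let $\mathcal F_w$ consist of $\mathrm{Zero}(\vec a_0)$, $\mathrm{Conf}_{s_0}(\vec a_w,\vec a_0)$, and $\mathrm{Succ}(\vec a_j,\vec a_{j+1})$ for $j\le w$. The equalities between entries follow a fixed pattern, so $\mathcal F_w$ is computable up to renaming.

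Suppose that the run is infinite. Take the model from condition 2, let Zero hold of $\vec a_0$ and Succ of all pairs $(\vec a_j,\vec a_{j+1})$, and record the run in Conf and Step, coding $j$ by $\vec a_j$. This structure contains $\mathcal F_w$ and satisfies $\Sigma$. Since Eq and Neq are exact on the $\vec a_j$, it violates $Q$.

Conversely, take a model of $\Theta$, $\mathcal F_w$ and $\Sigma$ that violates $Q$. It has an infinite Succ-chain $d_0,d_1,\dots$ extending $\vec a_0,\dots,\vec a_w$, and every $d_j$ satisfies $\pi$. Call a configuration $(s,j_1,j_2)$ *represented* if some fact $\mathrm{Conf}_s(u_1,u_2)$ has $\mathrm{Eq}(u_i,d_{j_i})$ for $i=1,2$. The initial configuration is represented, by the first disjunct of $Q$ and condition 1.

For a represented configuration, $\Sigma$ supplies a transition $e$ and tuples $v_1,v_2$ satisfying $\pi$. The second alternatives for *zero* and *dec* ensure that $e$ is enabled. If $j_i'$ are the new counter values, the remaining alternatives ensure $\neg\mathrm{Neq}(v_i,d_{j_i'})$. Condition 1 gives $\mathrm{Eq}(v_i,d_{j_i'})$, so the next configuration is represented. Hence the run is infinite. ∎

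Amalgamation cannot simply be dropped from Theorem 1(a). Functionality of a binary relation is Horn, so it has no equality test. Yet it lets us make a base relation functional, by including it in a distinguished one, and the guarded fragment with functionality is undecidable [12].

## 5 Conclusion

For universal restrictions with strong amalgamation, equality tests mark the exact boundary of decidable base-guarded query answering. We leave open whether the existence of a test can be decided from $(\Theta,V)$, and whether the 2EXPTIME bound extends to distinguished relations of higher arity. Entailment over finite models is not addressed here.

## A Normal form (Proof of Proposition 2)

We use the standard renaming of subformulas. Let $\varphi=\Sigma\wedge\exists x(x=x\wedge\neg Q)$, duplicating guards in $Q$ so that $\varphi$ is covered. An occurrence of a subformula is *negative* if it lies under an odd number of negations, and *positive* otherwise.

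For each $R^+$, add a base relation $W_R$ with the path constraint $W_R\subseteq R^+$. Add also a visible transitive relation $T_R$ with the rule $R(x,y)\to T_R(x,y)$. Obtain $\mathcal F_0'$ by renaming $R^+$ to $W_R$.

Translate each occurrence $\psi$ to a positive existential formula $\psi^\circ$, bottom-up. Below, $Y$ is an atom of a fresh base relation on the variables of $\alpha$.

- An atom $R^+(x,y)$ becomes $W_R(x,y)$ if positive, and $T_R(x,y)$ if negative.
- A negative $\alpha\wedge A$, where $\alpha$ covers the non-visible distinguished atom $A$, becomes $Y$. Add the rule $\alpha\to Y\vee\neg A$.
- A positive $\alpha\wedge\neg\psi$ becomes $Y$. Add the rule $Y\to\alpha$, and deny the existential closure of $Y\wedge\psi^\circ$.
- A negative $\alpha\wedge\neg\psi$ becomes $Y$. Add the rule $\alpha\to Y\vee\psi^\circ$.

All other atoms and connectives are unchanged. Require $\varphi^\circ$. Put it and the rule heads in prenex form, and expand the denied formulas into CQs. Translations of negative occurrences contain only base and visible atoms, so this is a system. The size bounds are immediate.

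Given a counterexample to entailment, interpret $W_R$ and $T_R$ as $R^+$, and each $Y$ as the formula it replaces. This is a solution.

Conversely, take a solution and let $R^+$ be the transitive closure of $R$, so that $W_R\subseteq R^+\subseteq T_R$. By induction, $\psi^\circ$ implies $\psi$ for positive occurrences, and $\psi$ implies $\psi^\circ$ for negative ones. For a positive $\alpha\wedge\neg\psi$, the atom $Y$ gives $\alpha$ and $\neg\psi^\circ$, hence $\neg\psi$. For a negative one, $\neg\psi$ gives $\neg\psi^\circ$, and the rule then gives $Y$. The other cases are immediate. So $\varphi$ and $\mathcal F_0$ hold. ∎

## B Persistent atoms (Proof of Lemma 3)

We first treat a single restriction $(\Theta,V)$, with its own homogeneous model $\mathbb D$.

**From long sequences to infinite ones.** We choose $\ell$ so that whenever $(*)$ has a sequence of length $\ell$, it has an infinite one. Let $r\ge2$ bound the arities in $\tau$. Let $s$ be the maximum of $r+1$ and the number of variables of $\Theta$.

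Take a sequence $(*)$, and let $\vec d_i$ list the at most $r$ entries of $\vec a_i\vec b_i$ that $A$ uses. For $2\le j\le r$, colour $i_1<\dots<i_j$ by the set of atoms in the variables $\vec z,\vec w_1,\dots,\vec w_j$ that use every block $\vec w_1,\dots,\vec w_j$ and are true of $(\vec c\,',\vec d_{i_1},\dots,\vec d_{i_j})$. The number of colours is bounded computably in $n$. If $r=2$, these atoms cannot mention $\vec z$, so the bound is a constant.

By Ramsey's theorem, choose $\ell$ so that some $s$ indices are homogeneous for all these colourings. Atoms using at most one block are already uniform, since all $(\vec c\,',\vec d_i)$ have the same type. So on these $s$ indices, the truth of an atom depends only on the relative order of its indices.

Use the same truth values for the atoms over $\vec z,\vec w_0,\vec w_1,\dots$. Each instance of $\Theta$ or of an equality axiom involves at most $s$ blocks, and therefore holds. The quotient by equality is a countable model of $\Theta$. Embed it in $\mathbb D$, and restore the omitted entries of each pair by homogeneity. This is the required infinite sequence.

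**Minimal choices.** Call $\vec a^*$ a *candidate* if it has the type of $\vec a$ over $\vec c$ and satisfies (2). The tuple $\vec a$ is a candidate. Choose one for which the set of visible atoms true of $(\vec c,\vec a^*,\vec b)$ is minimal under inclusion, and let $A$ be one of these atoms.

Let $p(\vec z,\vec x)$ and $p'(\vec z,\vec y)$ be the conjunctions of literals describing $\mathrm{tp}(\vec c,\vec a)$ and $\mathrm{tp}(\vec c,\vec b)$. Let $\psi$ be the disjunction of the visible atoms false of $(\vec c,\vec a^*,\vec b)$. Then

$$\Theta\models p\wedge p'\to A\vee\psi. \tag{$**$}$$

Indeed, a counterexample could be embedded in $\mathbb D$ with $\vec z\vec y$ sent to $\vec c\vec b$, giving a candidate with strictly fewer visible atoms.

Suppose that $A$ is not $\ell$-persistent, and take an infinite sequence $(*)$. On pairs of tuples $\vec x\vec y$ and $\vec x'\vec y'$, put $\pi=p\wedge p'$ and

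$$\mathrm{Eq}=A(\vec z,\vec x,\vec y')\wedge A(\vec z,\vec x',\vec y),\qquad \mathrm{Neq}=\psi(\vec z,\vec x,\vec y')\vee\psi(\vec z,\vec x',\vec y).$$

Two applications of $(**)$ give condition 1 of an equality test. The tuples $\vec a_i\vec b_i$ give condition 2: the formula $\psi$ fails at $(\vec c\,',\vec a_i,\vec b_i)$, and for $i\ne j$ one conjunct of Eq fails. This contradicts our assumption and proves (3).

Finally, suppose that $\vec a^*$ and $\vec b$ share an element outside $\vec c$. Strong amalgamation gives $\ell$ copies of $\vec a^*\vec b$ over $\vec c$ that are pairwise disjoint outside $\vec c$. The equality expressing the sharing is then not persistent, contradicting (3). This proves (1).

**Several restrictions.** Take the largest $\ell$ over $\mathcal S$. Apply the single case to the reduct of $\mathrm{tp}(\vec c,\vec a,\vec b)$ to each copy in $\sigma_D$. By (1), the resulting types all contain the same equalities. Their union is therefore the type of a tuple in a model of $\Theta_\sigma$, and by homogeneity it is realized as $(\vec c,\vec a^*,\vec b)$. Properties (1) and (2) carry over. So does (3), because a sequence $(*)$ for $\Theta_\sigma$ restricts to one for each copy. ∎

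## C Small kernels (Proof of Lemma 4)

Fix a split. Choose pairs $(\vec a_1,\vec b_1),(\vec a_2,\vec b_2),\dots$, with $\vec a_j$ in $P$ and $\vec b_j$ in $\mathbb D$, for as long as possible, so that:

- $q_{\rm in}(\vec c,\vec a_j)$ holds, and all atoms of $q_\times$ are persistent at $(\vec c;\vec a_j,\vec b_j)$;
- $q_\times(\vec c,\vec a_i,\vec b_j)$ fails for all $i<j$.

Let $t$ bound the number of types of tuples of length at most $2n$. Suppose that we find $t\,n^{n\ell}$ pairs. Then $n^{n\ell}$ of them have the same type over $\vec c$. Among these, colour $i<j$ by an atom of $q_\times$ that fails at $(\vec c,\vec a_i,\vec b_j)$. There are at most $n$ colours, so the usual bound in Ramsey's theorem gives $\ell$ monochromatic indices. This contradicts the persistence of that atom.

So the process stops earlier. At that point, any set containing $C$ and the chosen $\vec a_i$ meets the kernel condition for this split. Let $S$ consist of $C$ and the entries of all these tuples, for all splits. Each denial has at most $(n+2)^n$ splits, so we can take

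$$N=n+n\cdot n2^n\cdot(n+2)^n\cdot t\,n^{n\ell}.$$

In arity at most two, $\ell$ is constant and $t=2^{\mathrm{poly}(n)}$. ∎

## D Correctness of the algorithm (Proof of Proposition 6)

**From a solution to mosaics.** Take a solution containing $\mathcal F_0'$. Start with the elements of $\mathcal F_0'$ and a witness for $\gamma_0$, and close under chosen witnesses for the rules and path constraints. This gives a countable solution $M$, which we may assume is in $\mathbb D$.

For each $C\subseteq M$ of size at most $n$, fix a kernel $S_C$ by Lemma 4. For a finite $B\subseteq M$, let $\mathfrak m_B$ be the mosaic with bag $B$, these sets $S_C$, and the substructure of $M$ on their union. It is small if $|B|\le n$. Moreover, $(\mathfrak m_B,\vec a)\sim(\mathfrak m_{B'},\vec a)$ whenever $\vec a$ lies in both bags.

The mosaics $\mathfrak m_{B'}$ with $|B'|\le n$ support every $\mathfrak m_B$. For a rule, use the bag consisting of $\vec a$ and its witnesses. For an $R$-path $a=a_0,\dots,a_h=b$, use the bags $\{a_i,a_{i+1},b\}$. So these mosaics belong to $\mathcal M^*$, and a suitable $\mathfrak m_B$ is a supported root.

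**From mosaics to a solution.** We build a chain of finite legal structures, each a union of embedded *copies* of mosaics. We start with the root.

Suppose that the current structure $G$ contains a copy of $\mathfrak m$, and that $(\mathfrak m,\vec a)\sim(\mathfrak m',\vec a')$ with $\mathfrak m'\in\mathcal M^*$. Rename $\mathfrak m'$ along the isomorphism, so that its kernel over $\vec a'$ is the copy of $S_C$ in $G$. Lemma 5 extends $G$ by a copy of $\mathfrak m'$ that meets $G$ exactly in $\vec a$.

One such step provides witnesses for a rule demand. By induction on the definition of $R$-served, finitely many steps provide an $R$-path for a path demand. All these witnesses and paths use only bag elements. Each copy has finitely many demands, so we can treat all demands of all copies in order of creation. The union of the chain is legal. Let $M$ be its substructure on the union of the bags, which is legal too.

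Throughout the construction, an element of a copy that is outside its bag belongs to no other copy. Indeed, a new copy shares only elements that lie both in its own bag and in the bag of its parent. By induction, these lie in the bag of every copy containing them.

Every base fact of $M$ lies in some copy, by Lemma 5, and hence in the bag of that copy. Every element of $M$ lies in a bag, which accounts for equality guards. So every instance of a rule or path constraint in $M$ was a demand, and has been met within $M$. The bag of the root provides $\mathcal F_0'$ and $\gamma_0$. Thus $M$ is a solution containing $\mathcal F_0'$. ∎

## E Data complexity for transitivity (Proof of Theorem 7)

Here $\sigma$ is the original signature. Remove equality atoms by substitution. For any variable left without an atom, use a unary relation that further rules fill with all elements. Each frontier now has at most one variable, or lies in a base atom of the body.

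**The algorithm.** Let $m$ bound the number of atoms in the rule bodies and in the disjuncts of $Q$. Let $r\ge3$ bound the arities, and put $k=mr$. A CQ over $\sigma$, possibly with free variables, is *short* if it has at most $m$ atoms. For each short $q(\vec x)$, up to renaming, add a relation $X_q$ (possibly nullary) and the rule $X_q(\vec x)\to q(\vec x)$.

Let $E$ be the set of elements of $\mathcal F_0$. For a set of facts $\mathcal F$ on $E$ and a set $B\subseteq E$ with $|B|\le k$, let $M_B$ be the chase of $\mathcal F|_B$ under $\Sigma$, transitivity and the new rules. Its new elements are called *nulls*.

Start from $\mathcal F=\mathcal F_0$, and repeat the following until nothing changes. For every $B$, add to $\mathcal F$ the $\sigma$-facts of $M_B$ on $B$, and the facts $X_q(\vec c)$ with $\vec c$ in $B$ and $M_B\models q(\vec c)$. Each update depends on a structure of bounded size, so it can be read from a fixed finite table. There are polynomially many possible facts, so this takes polynomial time. We accept iff $X_q\in\mathcal F$ for some disjunct $q$ of $Q$.

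**Soundness.** In a transitive model of $\mathcal F_0$ and $\Sigma$, interpret each $X_q$ by $q$. By universality of the chase, every added fact holds.

**Completeness.** For the final $\mathcal F$, take the union of the $M_B$ with distinct nulls. Let $M$ be obtained by restricting it to $\sigma$ and closing each distinguished relation $T$ transitively.

Cut a $T$-path in the union at its elements of $E$. A segment between two consecutive such elements lies in one $M_B$, so it yields a fact of $\mathcal F$. Also, $T$ is transitive in $\mathcal F$, since $k\ge3$. It follows that $M$ agrees with each $M_B$ on $\sigma$. Moreover, a fact of $M$ that lies in no single $M_B$ has the form $T(a,b)$ and factors as

$$T(a,c),\quad T(c,c'),\quad T(c',b)\qquad(c,c'\in E).$$

Here the outer factors each lie in some $M_B$, the middle one lies in $\mathcal F$, and a factor may be replaced by an equality.

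*Claim: if $q$ is short, $\vec c$ is in $E$ and $M\models q(\vec c)$, then $X_q(\vec c)\in\mathcal F$.*

Take a match and factor its facts as above. The resulting facts use a set $B^*\subseteq E$ of at most $k$ elements, which includes $\vec c$. Those without nulls are in $\mathcal F$. Those containing nulls of a given $M_B$ number at most $m$. They form a short CQ whose free variables stand for elements of $B\cap B^*$, so its $X$-fact is in $\mathcal F$. Hence all the facts map homomorphically into $M_{B^*}$, fixing $B^*$. By transitivity $M_{B^*}\models q(\vec c)$, which proves the claim.

Now take a match of a rule body in $M$. Its frontier lies in one $M_B$, whose set of nulls we call $Z$. A matched fact that meets $Z$ but is not in $M_B$ is a $T$-fact with exactly one end in $Z$. Split it at an element of $B$ into a fact of $M_B$ and a fact avoiding $Z$.

At most $m$ facts now avoid $Z$. They form a short CQ, true in $M$, whose free variables stand for their elements in $B$. By the claim and the rule for $X_q$, this CQ holds in $M_B$. So the body has a match in $M_B$ with the same frontier, and the head is satisfied there.

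Thus $M$ is a transitive model of $\mathcal F_0$ and $\Sigma$. If the algorithm rejects, the claim shows that $M$ violates $Q$. ∎
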